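\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\Ex{{\mathbb E}}
\newcommand\R{{\mathbb R}}
\newcommand\bra[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Beta Jacobi ensembles at high temperature:\\ a short proof by integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider beta Jacobi ensembles of $N$ particles with fixed exponents $a, b > -1$, and let $\beta N \to 2c \in [0, \infty)$. A theorem of Trinh and Trinh says that the empirical distribution converges weakly, almost surely, to the probability measure of a family of associated Jacobi polynomials. We give a short, self-contained proof. One integration by parts shows that, almost surely, every limit point satisfies a loop equation. Testing this equation against products of orthogonal polynomials of the limit point itself gives the Jacobi matrix, by a comparison of leading coefficients. No random matrix model, duality relation or special function is used.
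\end{abstract}

\section{Introduction}

For $\beta > 0$ and $a, b > -1$, the beta Jacobi ensemble is the random vector $(x_1, \dots, x_N)$ in $(0,1)^N$ with density
\begin{equation}\label{density}
	\rho = Z \cdot \prod_{i < j} |x_j - x_i|^\beta \prod_{l = 1}^N x_l^a (1 - x_l)^b,
\end{equation}
the constant $Z$ being chosen to give total mass one. This paper concerns its empirical distribution $L_N = N^{-1} \sum_{i = 1}^N \delta_{x_i}$ at high temperature, that is, when $\beta$ depends on $N$ and $\beta N \to 2c \in [0, \infty)$. For the Gaussian and Laguerre weights, the limits in this regime are the measures of associated Hermite and associated Laguerre polynomials \cite{DS15, TT-Laguerre}.

The Jacobi case was settled by Trinh and Trinh \cite{TT}. Their argument starts from the tridiagonal model of Killip and Nenciu \cite{KN}, whose spectral measure has the same mean as $L_N$. The expected moments are extended to negative values of the parameters, and their limits are found from a duality between $\beta$ and $4/\beta$ \cite{DP}. Almost sure convergence then comes from the independence of distant matrix entries.

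Several other descriptions of the limit have appeared since. Forrester and Mazzuca \cite{FM} insert an assumed $1/N$ expansion into the hierarchy of loop equations. They obtain a Riccati equation for the limiting Stieltjes transform and solve it by hypergeometric functions. Nakano, Trinh and Trinh \cite{NTT-II} derive a recursion for the limiting moments from beta Jacobi processes, while still relying on the matrix model for convergence and on duality for the Jacobi matrix. In \cite{NTT-MK} they take the convergence as known and identify the limit as the inverse Markov--Krein transform of a beta distribution. Our aim is to get both the convergence and the Jacobi matrix directly from \eqref{density}.

We need a little terminology. A Jacobi matrix $J$ is an infinite symmetric tridiagonal matrix with positive off-diagonal entries; we number rows and columns from $0$. If its entries are bounded, exactly one probability measure on $\R$ has the moments $J^k(0,0)$, $k \ge 0$. This is the spectral measure of $J$. We write $\bra{\nu, f}$ for $\int f d\nu$.

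Here is the theorem to be proved. The ensembles for different $N$ may be coupled in any way.

\begin{theorem}[Trinh and Trinh \cite{TT}]\label{thm:main}
Fix $a, b > -1$, and let $N \to \infty$ with $\beta N \to 2c \in [0, \infty)$. Then, almost surely, $L_N$ converges weakly to the spectral measure $\nu_{a,b,c}$ of $J_c = B_c B_c^t$, where
\begin{align*}
	B_c &= \begin{pmatrix}
		\sqrt{\hat\lambda_0(c)} \\
		\sqrt{\mu_1(c)} & \sqrt{\lambda_1(c)} \\
		& \ddots & \ddots
	\end{pmatrix},
	\qquad \hat\lambda_0(c) = \frac{c + a + 1}{2c + a + b + 2},\\
	\lambda_n(c) &= \frac{n + c + a + 1}{2n + 2c + a + b + 2} \cdot \frac{n + c + a + b + 1}{2n + 2c + a + b + 1}, \quad n \ge 1,\\
	\mu_n(c) &= \frac{n + c}{2n + 2c + a + b + 1} \cdot \frac{n + c + b}{2n + 2c + a + b}, \quad n \ge 1.
\end{align*}
\end{theorem}

The proof is built on the following operator. For a polynomial $F$, let $F[x,y] = (F(x) - F(y))/(x - y)$, a symmetric polynomial in $x$ and $y$. For a probability measure $\nu$ on $[0,1]$, put
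\begin{equation}\label{D}
	D_\nu F(x) = F'(x) + c \int F[x,y] \, d\nu(y).
\end{equation}
Any limit point $\nu$ of $L_N$ turns out to satisfy the integration by parts formula of the weight $x^a(1-x)^b$, with $D_\nu$ in place of $d/dx$. Under the integral against $\nu$, this operator obeys the Leibniz rule, and it sends $x^n$ to $(n + c)x^{n-1}$ plus lower terms when $n \ge 1$. Nothing else about it is used. This explains why the coefficients in Theorem~\ref{thm:main} are those of Jacobi polynomials with $n$ replaced by $n + c$.

The ingredients have earlier sources. Loop equations are a standard tool for beta ensembles \cite{Johansson}. The closest earlier work is \cite{FM, NTT-II}, where the limiting equation \eqref{loop} below appears in terms of the Stieltjes transform or of the moments. Our fourth moment bound follows the idea of Stein's method for concentration \cite{Chatterjee}. An operator acting on monomials by $x^n \mapsto (n+c)x^{n-1}$ is used at high temperature in \cite{BCG}. Finding recurrence coefficients by integrating products of orthogonal polynomials by parts is Freud's method \cite{Freud}. Equations such as \eqref{loop} define the Laguerre--Hahn class \cite{Magnus}, whose simplest members have been classified (see \cite{KMR}). Finally, Lemma~\ref{lem:range} and Step~3 are classical facts about canonical moments \cite{Wall, Skibinsky, Dette-Studden}, which we prove here. The contribution of this paper is to combine these ideas through the two test functions of Lemma~\ref{lem:test}, which give each canonical moment separately in closed form. The dynamical result and the density formula of \cite{TT} are not discussed.

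Section~2 derives the loop equation. Section~3 solves it and completes the proof of Theorem~\ref{thm:main}.

\section{Beta Jacobi ensembles}

For a probability measure $\nu$ on $[0,1]$ and a polynomial $f$, define
\[
	\Lambda(\nu, f) = \Big\langle \nu, \; D_\nu\big(x(1-x) f\big) + \big(a(1-x) - bx\big) f \Big\rangle.
\]
This is linear in $f$. For fixed $f$ it is a polynomial in finitely many moments of $\nu$, and hence weakly continuous in $\nu$.

\begin{lemma}\label{lem:loop}
Under the assumptions of Theorem~\ref{thm:main}, $\Lambda(L_N, f) \to 0$ almost surely, for each polynomial $f$.
\end{lemma}

\begin{proof}
Let $c_N = \beta N/2$, $V = x(1-x)f$ and $W = V' + (a(1-x) - bx)f$, and write $\partial_i = \partial/\partial x_i$. Differentiating \eqref{density} and pairing the terms $(i,j)$ and $(j,i)$ gives, almost everywhere,
\[
	\frac{1}{N\rho} \sum_{i = 1}^N \partial_i \big( V(x_i) \rho \big)
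	= \frac1N \sum_{i = 1}^N W(x_i) + \frac{c_N}{N^2} \sum_{i \neq j} V[x_i, x_j] =: X_N.
\]
Thus $X_N$ is a polynomial in $x_1, \dots, x_N$, and $|V(x_i) \partial_i X_N| \le C/N$ on $[0,1]^N$ with $C$ independent of $i$ and $N$. Also,
\[
	X_N - \Lambda(L_N, f) = (c_N - c) \iint V[x,y] \, dL_N(x) dL_N(y) - \frac{c_N}{N} \bra{L_N, V'}
\]
tends to zero uniformly. It is therefore enough to show that $X_N \to 0$ almost surely.

Fix all variables but $x_i$ in $(0,1)$. Since $a + 1$, $b + 1$ and $\beta$ are positive, $V(x_i) \rho X_N^3$ is an absolutely continuous function of $x_i \in [0,1]$ which vanishes at both ends. Its derivative is integrable on the cube, because
\[
	\frac{x_i(1 - x_i) \rho}{|x_i - x_j|} \le Z \, |x_i - x_j|^{\beta - 1} \prod_{l \neq i} x_l^a (1 - x_l)^b, \qquad j \neq i.
\]
Hence $\partial_i (V(x_i) \rho X_N^3)$ has integral zero. Summing over $i$, we get
\[
	\Ex[X_N^4] = -\frac3N \, \Ex \bigg[ X_N^2 \sum_{i = 1}^N V(x_i) \partial_i X_N \bigg]
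	\le \frac{3C}{N} \Ex[X_N^2] \le \frac{3C}{N} \Ex[X_N^4]^{1/2}.
\]
So $\Ex[X_N^4] \le 9C^2/N^2$, and $\sum_N X_N^4$ is finite almost surely.
\end{proof}

Apply the lemma to the countably many monomials. By continuity and linearity, almost surely every weak limit point $\nu$ of the sequence $L_N$ satisfies the \emph{loop equation}
\begin{equation}\label{loop}
	\Lambda(\nu, f) = 0 \quad \text{for all polynomials } f.
\end{equation}

\section{Associated Jacobi polynomials}

This section is deterministic. It identifies the solution of the loop equation.

\begin{theorem}\label{thm:unique}
Let $a, b > -1$ and $c \ge 0$. If a probability measure $\nu$ on $[0,1]$ satisfies \eqref{loop}, then $\nu = \nu_{a,b,c}$.
\end{theorem}

Fix such a measure, and abbreviate $\bra{F} = \bra{\nu, F}$ and $D = D_\nu$. The notation $F = s x^n + \cdots$ means that $F - s x^n$ is a polynomial of degree less than $n$; the value $s = 0$ is allowed.

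Let $w$ be a polynomial which is nonnegative on $[0,1]$. Subtracting from $x^n$ its orthogonal projection in $L^2(w \, d\nu)$ onto the polynomials of lower degree gives a monic polynomial $P$ of degree $n$ orthogonal to all of them. If $\nu$ has finite support, $P$ may not be unique, and we choose any one. With $h = \bra{w P^2}$, orthogonality gives
\begin{equation}\label{leading}
	\bra{w P F} = s h \quad \text{and} \quad \bra{w F^2} \ge s^2 h \qquad \text{for } F = s x^n + \cdots,
\end{equation}
with equality for $F = sP$. Let $P_n, Q_n, R_n, S_n$ be these polynomials for the weights $w = 1$, $x$, $1 - x$, $x(1-x)$, respectively. For $n \ge 0$, set
\begin{align*}
	h_{2n} &= \bra{P_n^2}, & h_{2n+1} &= \bra{x Q_n^2},\\
	\bar h_{2n+1} &= \bra{(1-x) R_n^2}, & \bar h_{2n+2} &= \bra{x(1-x) S_n^2}.
\end{align*}

\medskip
\noindent{\bf Step 1.} The loop equation determines the ratio of $h_k$ to $\bar h_k$. Define
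\[
	g_{2n+1} = \frac{n + c + a + 1}{2n + 2c + a + b + 2} \quad (n \ge 0), \qquad
	g_{2n} = \frac{n + c}{2n + 2c + a + b + 1} \quad (n \ge 1).
\]
These numbers lie in $(0,1)$. We will see that they are the canonical moments $h_k/(h_k + \bar h_k)$ of $\nu$.

\begin{lemma}\label{lem:test}
For all $k \ge 1$, we have $g_k \bar h_k = (1 - g_k) h_k$.
\end{lemma}

\begin{proof}
Since $x^n[x,y] = x^{n-1} + x^{n-2} y + \dots + y^{n-1}$, we have $D1 = 0$ and
\[
	D x^n = (n + c) x^{n-1} + \cdots, \qquad n \ge 1.
\]
Next, integrate $(FG)[x,y] = G(x) F[x,y] + F(y) G[x,y]$ against $\nu \otimes \nu$. By the symmetry of $G[x,y]$ and the usual product rule, $\bra{D(FG)} = \bra{G \, DF} + \bra{F \, DG}$. So \eqref{loop} says that
\begin{equation}\label{parts}
	\bra{G \, DF} + \bra{F \, DG} + \bra{(a(1-x) - bx) f} = 0 \quad \text{whenever } FG = x(1-x) f.
\end{equation}

First take $F = x Q_n$, $G = (1-x) R_n$ and $f = Q_n R_n$, with $n \ge 0$. Then $DF = (n + c + 1) x^n + \cdots$ and $DG = -(n + c + 1) x^n + \cdots$. Evaluating each term of \eqref{parts} by \eqref{leading}, we get
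\[
	(n + c + 1) \bar h_{2n+1} - (n + c + 1) h_{2n+1} + a \bar h_{2n+1} - b h_{2n+1} = 0.
\]
This is the claim for $k = 2n + 1$.

Now take $F = P_n$, $G = x(1-x) S_{n-1}$ and $f = P_n S_{n-1}$, with $n \ge 1$. Then $DF = (n + c) x^{n-1} + \cdots$, $DG = -(n + c + 1) x^n + \cdots$, and $(a(1-x) - bx) S_{n-1} = -(a + b) x^n + \cdots$. In the same way,
\[
	(n + c) \bar h_{2n} - (n + c + 1) h_{2n} - (a + b) h_{2n} = 0.
\]
This is the claim for $k = 2n$.
\end{proof}

\noindent{\bf Step 2.} The sums $r_k = h_k + \bar h_k$ satisfy a recursion valid for any probability measure on $[0,1]$. It is Skibinsky's formula for the range of a moment \cite{Skibinsky}.

\begin{lemma}\label{lem:range}
We have $r_1 = 1$, and $r_{k+1} = \min_{s + t = 1} (s^2 h_k + t^2 \bar h_k)$ for $k \ge 1$.
\end{lemma}

\begin{proof}
Clearly $r_1 = \bra{x} + \bra{1-x} = 1$. The relations $R = P + xS$ and $Q = R - S$ define a bijection between pairs of polynomials $(P, S)$ and $(Q, R)$, under which
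\begin{equation}\label{squares}
	x Q^2 + (1-x) R^2 = P^2 + x(1-x) S^2.
\end{equation}

Let $k = 2n$. The pairs $(Q, R)$ of monic polynomials of degree $n$ correspond exactly to the pairs $P = s x^n + \cdots$, $S = t x^{n-1} + \cdots$ with $s + t = 1$. Integrate \eqref{squares} and minimize over these pairs. By \eqref{leading}, the left side gives $r_{k+1}$, and the right side gives the stated minimum.

Let $k = 2n + 1$. The pairs $P = x^{n+1} + \cdots$, $S = -x^n + \cdots$ correspond exactly to the pairs $Q = s x^n + \cdots$, $R = -t x^n + \cdots$ with $s + t = 1$. The same argument applies with the two sides exchanged.
\end{proof}

By Lemma~\ref{lem:test}, $h_k = g_k r_k$ and $\bar h_k = (1 - g_k) r_k$. The minimum in Lemma~\ref{lem:range} is then attained at $t = g_k$, so that $r_{k+1} = g_k (1 - g_k) r_k = (1 - g_k) h_k$. Therefore
\[
	h_0 = 1, \qquad h_1 = g_1, \qquad h_{k+1} = g_{k+1} (1 - g_k) h_k \quad (k \ge 1).
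\]
In particular, all $h_k$ are positive. Inserting the values of $g_k$, we find
\begin{equation}\label{ratios}
	\frac{h_1}{h_0} = \hat\lambda_0(c), \qquad
	\frac{h_{2n+1}}{h_{2n}} = \lambda_n(c), \qquad
	\frac{h_{2n}}{h_{2n-1}} = \mu_n(c) \qquad (n \ge 1).
\end{equation}

\medskip
\noindent{\bf Step 3.} It remains to read off the Jacobi matrix. The polynomials $p_n = P_n/\sqrt{h_{2n}}$ are orthonormal for $\nu$, and the polynomials $q_n = Q_n/\sqrt{h_{2n+1}}$ are orthonormal for $x \, d\nu$. Expand
\[
	p_n = \sum_{m \le n} B(n,m) \, q_m, \qquad B(n,m) = \bra{x p_n q_m}.
\]
We have $B(n,m) = 0$ for $m > n$ by the orthogonality of $q_m$, and for $m < n - 1$ by that of $p_n$. For the two remaining entries, \eqref{leading} gives
\[
	B(n,n) = \sqrt{h_{2n+1}/h_{2n}}, \qquad B(n,n-1) = \sqrt{h_{2n}/h_{2n-1}}.
\]
So $B = B_c$ by \eqref{ratios}, and the orthonormality of the $q_m$ yields
\[
	\bra{x p_n p_l} = \sum_m B(n,m) B(l,m) = J_c(n,l).
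\]
Thus $J_c$ represents multiplication by $x$ in the orthonormal basis $\{p_n\}$ of the space of polynomials. As $p_0 = 1$, it follows that $\bra{x^k} = J_c^k(0,0)$ for all $k \ge 0$. The entries of $J_c$ are bounded, so $\nu = \nu_{a,b,c}$. This proves Theorem~\ref{thm:unique}. \qed

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~2 and Theorem~\ref{thm:unique}, almost surely every weak limit point of $L_N$ equals $\nu_{a,b,c}$. The probability measures on $[0,1]$ form a compact metrizable space in the weak topology, so on this event the whole sequence converges to $\nu_{a,b,c}$.
\end{proof}

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{BCG}
F.~Benaych-Georges, C.~Cuenca and V.~Gorin, Matrix addition and the Dunkl transform at high temperature, \emph{Comm. Math. Phys.} \textbf{394} (2022).

\bibitem{Chatterjee}
S.~Chatterjee, Stein's method for concentration inequalities, \emph{Probab. Theory Related Fields} \textbf{138} (2007), 305--321.

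\bibitem{Dette-Studden}
H.~Dette and W.~J. Studden, \emph{The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis}, Wiley, New York, 1997.

\bibitem{DP}
I.~Dumitriu and E.~Paquette, Global fluctuations for linear statistics of $\beta$-Jacobi ensembles, \emph{Random Matrices Theory Appl.} \textbf{1} (2012), 1250013.

\bibitem{DS15}
T.~K. Duy and T.~Shirai, The mean spectral measures of random Jacobi matrices related to Gaussian beta ensembles, \emph{Electron. Commun. Probab.} \textbf{20} (2015); arXiv:1504.06904.

\bibitem{FM}
P.~J. Forrester and G.~Mazzuca, The classical $\beta$-ensembles with $\beta$ proportional to $1/N$: from loop equations to Dyson's disordered chain, \emph{J. Math. Phys.} \textbf{62} (2021); arXiv:2102.09201.

\bibitem{Freud}
G.~Freud, On the coefficients in the recursion formulae of orthogonal polynomials, \emph{Proc. Roy. Irish Acad. Sect. A} \textbf{76} (1976), 1--6.

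\bibitem{Johansson}
K.~Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} \textbf{91} (1998), 151--204.

\bibitem{KMR}
M.~Khalfallah, P.~Maroni and Z.~da Rocha, A description of the Laguerre--Hahn orthogonal polynomials of class zero revisited, arXiv:2605.26281 (2026).

\bibitem{KN}
R.~Killip and I.~Nenciu, Matrix models for circular ensembles, \emph{Int. Math. Res. Not.} (2004), no.~50, 2665--2701.

\bibitem{Magnus}
A.~P. Magnus, Riccati acceleration of Jacobi continued fractions and Laguerre--Hahn orthogonal polynomials, in \emph{Lecture Notes in Math.} \textbf{1071}, Springer, 1984, 213--230.

\bibitem{NTT-II}
F.~Nakano, H.~D. Trinh and K.~D. Trinh, Beta Jacobi ensembles and associated Jacobi polynomials, II, arXiv:2304.10734 (2023).

\bibitem{NTT-MK}
F.~Nakano, H.~D. Trinh and K.~D. Trinh, Classical beta ensembles and related eigenvalues processes at high temperature and the Markov--Krein transform, arXiv:2412.01015 (2024).

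\bibitem{Skibinsky}
M.~Skibinsky, The range of the $(n+1)$th moment for distributions on $[0,1]$, \emph{J. Appl. Probab.} \textbf{4} (1967), 543--552.

\bibitem{TT}
H.~D. Trinh and K.~D. Trinh, Beta Jacobi ensembles and associated Jacobi polynomials, \emph{J. Stat. Phys.} \textbf{185} (2021), Paper No.~4; arXiv:2005.01100.

\bibitem{TT-Laguerre}
H.~D. Trinh and K.~D. Trinh, Beta Laguerre ensembles in global regime, \emph{Osaka J. Math.} \textbf{58} (2021).

\bibitem{Wall}
H.~S. Wall, Continued fractions and totally monotone sequences, \emph{Trans. Amer. Math. Soc.} \textbf{48} (1940), 165--184.

\end{thebibliography}
\end{footnotesize}

\end{document}
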